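# Generalized reference priors under kernel and quantum $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mutual information is measured with an $\alpha$-divergence of order in $(0,1)$, the reference prior of a regular model is always the Jeffreys prior. Van Biesbroeck asked which priors arise from other dissimilarity measures suggested by Global Sensitivity Analysis. We answer this question for divergences between kernel covariance operators.

We consider a regular identifiable model, a normalized kernel that separates measures, and a function $f$ that behaves like $f(0)+\alpha x^\beta$ at the origin, $0<\beta<1$, and grows at most like a power smaller than one. We obtain the limit of the rescaled mutual information for every bounded, compactly supported prior density. If $\alpha<0$, the reference prior is unique. It is the root determinant of a kernel Fisher matrix times a power of an explicit Fredholm determinant. A second formula covers the sandwiched divergences of order in $[1/2,1)$, including the Bures distance.

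In contrast with the classical case, the prior depends on $\beta$. For the Gaussian kernel it tends to the Jeffreys prior as the bandwidth vanishes, and in the normal model it is flat in the mean and within constant factors of a half-Cauchy density in the scale. The main theorems hold for all regular families of quantum states on a separable Hilbert space, whatever their rank and spectrum.

## 1. Introduction

Bernardo [5] proposed to choose a prior by maximizing the information that a large sample is expected to carry about the parameter. For regular models and the Kullback–Leibler divergence, Clarke and Barron [7] proved that this rule selects the Jeffreys prior. The same answer was later found for a range of $\alpha$-divergences [11, 21].

Van Biesbroeck [25] read this criterion as an index of Global Sensitivity Analysis (GSA). It compares the marginal distribution of the data with their distribution given the parameter, so any dissimilarity measure on the sample space can be used. He computed the limit of the criterion for $f$-divergences that behave like $x^\beta$ at the origin, and the maximizer is again the Jeffreys prior. He concluded by proposing to study other dissimilarity measures inspired by GSA.

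Besides $f$-divergences, the dependence measures of GSA rest mainly on kernel embeddings [8]. Bach [3] joined the two by applying quantum divergences to kernel covariance operators. These operators do not commute, so there is no likelihood ratio to which Laplace's method could be applied.

The same obstacle arises in quantum statistics. For the relative entropy, Krattenthaler and Slater [17] treated qubits, and Hayashi [15] found the optimal prior for the family of all faithful states in finite dimension (see also [27]). Both rely on the unitary symmetry of that family. For general one-parameter families, upper bounds are given in [12]. We know of no exact limit for a general submodel under a divergence of order $\beta\in(0,1)$.

This paper provides that limit and the resulting reference priors. The constant is governed by two objects: the symmetric quantum Fisher matrix, and the position of the scores relative to Holevo's commutation operator [16]. When the operators commute, the second plays no role and the formula of [25] reappears.

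Our method belongs to quantum local asymptotic normality [14, 18, 19, 28]. The strong versions in [18, 19] assume finite dimension and simple positive eigenvalues, whereas covariance operators usually have infinite rank. We therefore prove the form that we need. Transferring the sample to oscillators through a weak coupling is an idea of Guţă, Janssens and Kahn [13]. The calculus of Gaussian operators comes from [4, 24].

Section 2 sets the framework and Section 3 defines the kernel mutual information. Section 4 contains the results, their discussion and their proofs. Section 5 concludes.

## 2. Bayesian framework

### 2.1. Notations and definitions

The parameter $T$ takes values in an open set $\Theta\subset\mathbb R^d$ and has prior $\pi$, which we identify with its Lebesgue density. Given $T=\theta$, the components of $\mathbf Y=(Y_1,\dots,Y_k)$ are independent, with density $\ell(\cdot|\theta)$ with respect to a measure $\mu$ on $\mathcal Y$. The conditional and marginal distributions of $\mathbf Y$ are $\mathbb P_{\mathbf Y|\theta}$ and $\mathbb P_{\mathbf Y}$. The Fisher matrix is $\mathcal I(\theta)$, and $\partial_u=\sum_au_a\partial/\partial\theta_a$.

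**Notation 1.** A *state* is a positive operator of trace one on a separable complex Hilbert space. A *channel* is a completely positive, trace-preserving map. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

### 2.2. Mutual information

Following [25], a dissimilarity measure $D$ defines the generalized mutual information
$$I_D(\pi|k)=\mathbb E_{T\sim\pi}\big[D(\mathbb P_{\mathbf Y}\|\mathbb P_{\mathbf Y|T})\big].\tag{1}$$
For an ordinary $f$-divergence with $f(x)\sim\alpha x^\beta$ at the origin, the limit of $k^{d\beta/2}I_D(\pi|k)$ given there is
$$\alpha C_\beta\int\pi^{1+\beta}(\det\mathcal I)^{-\beta/2}d\theta,\qquad C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}.\tag{2}$$

## 3. Motivation for kernel mutual information

### 3.1. A review of kernel dissimilarity measures

An ordinary $f$-divergence is unchanged by any relabelling of the sample space. A kernel specifies which observations should be regarded as close.

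Let $\kappa(y,y')=\langle\varphi(y),\varphi(y')\rangle$, where $\varphi$ is a measurable map into the unit sphere of a separable Hilbert space $\mathcal H$. Every distribution $\mathbb P$ has a covariance operator $\int\varphi\varphi^*d\mathbb P$, which is a state. The Hilbert–Schmidt distance between two such operators is the maximum mean discrepancy for $|\kappa|^2$. To obtain a measure of information, one compares them through a divergence instead [3].

Let $M=\sum_j\mu_jg_jg_j^*$ and $\rho=\sum_i\lambda_ie_ie_i^*$ be written in orthonormal eigenbases. Their $f$-divergence in the sense of Petz [23] is
$$D_f(M\|\rho)=\sum_{i:\lambda_i>0}\sum_j\lambda_i\,f(\mu_j/\lambda_i)\,|\langle e_i,g_j\rangle|^2.$$
For $f(x)=x^\beta$, this is the first of the two quantities
$$Q_\beta(M\|\rho)=\operatorname{Tr}M^\beta\rho^{1-\beta},\qquad \tilde Q_\beta(M\|\rho)=\operatorname{Tr}\big(\rho^{q/2}M\rho^{q/2}\big)^\beta,\qquad q=\frac{1-\beta}\beta.$$
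The second defines the sandwiched divergence $\tilde D_\beta=1-\tilde Q_\beta$ [22, 26], which we use only for $\beta\in[1/2,1)$. In particular, $2\tilde D_{1/2}$ is the squared Bures distance.

### 3.2. Kernel mutual information

We equip $\mathcal Y^k$ with the product kernel and put $\rho_\theta=\int\varphi\varphi^*\ell(\cdot|\theta)\,d\mu$. The covariance operators of $\mathbb P_{\mathbf Y|\theta}$ and $\mathbb P_{\mathbf Y}$ are then $\rho_\theta^{\otimes k}$ and
$$M_k=\int\rho_{\theta'}^{\otimes k}\pi(\theta')\,d\theta'.$$
Thus (1) takes the following form, which makes sense for any family of states.

**Definition 1 (Kernel mutual information).**
$$I_f(\pi|k)=\int D_f(M_k\|\rho_\theta^{\otimes k})\,\pi(\theta)d\theta,\qquad \tilde I_\beta(\pi|k)=\int\tilde D_\beta(M_k\|\rho_\theta^{\otimes k})\,\pi(\theta)d\theta.$$

## 4. Generalized reference priors under kernel divergences

### 4.1. Definitions and model assumptions

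Let $\mathcal P$ be the class of priors, proper or not, that have a locally bounded density on $\Theta$. Proportional priors are identified. We use the definition of [25], with nested compact sets.

**Definition 2 (Generalized reference prior).** A prior $\pi^*\in\mathcal P$ is a reference prior for $I$, with rate $r_k$, if there are compact sets $\Theta_i\uparrow\Theta$ with $\pi^*(\Theta_i)>0$ such that
$$\lim_{k\to\infty}r_k\big(I(\pi_i^*|k)-I(\pi_i|k)\big)\ge0$$
for all $i$ and all $\pi\in\mathcal P$ with $\pi(\Theta_i)>0$. The index $i$ denotes normalized restriction to $\Theta_i$.

**Assumption 1.** The model is identifiable, $\theta\mapsto\sqrt{\ell(\cdot|\theta)}$ is continuously differentiable in $L^2(\mu)$, and $\mathcal I(\theta)$ is invertible for every $\theta$. The kernel separates measures: $\int\varphi\varphi^*dm\ne0$ for every nonzero finite signed measure $m$.

Gaussian kernels separate measures, because $\|\int\varphi\varphi^*dm\|_2^2=\iint\kappa^2\,dm\,dm$. Our theorems only use the following property of the states.

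**Assumption 2.**

(i) We have $\rho_\theta=T_\theta T_\theta^*$, where $T_\theta$ maps a fixed Hilbert space into $\mathcal H$ and is continuously differentiable in Hilbert–Schmidt norm. Each $\partial_uT_\theta$ maps $\ker T_\theta$ into the closure of the range of $T_\theta$.

(ii) The map $\theta\mapsto\rho_\theta$ is injective, and $\partial_u\rho_\theta\neq0$ for $u\in\mathbb R^d\setminus\{0\}$.

**Assumption 3.** The function $f:[0,\infty)\to\mathbb R$ is measurable and locally bounded. For some $\alpha\in\mathbb R$ and $0<\beta<\beta'<1$,
$$f(x)=f(0)+\alpha x^\beta+o(x^\beta)\quad(x\to0),\qquad f(x)=O(x^{\beta'})\quad(x\to\infty).$$

**Notation 2.** Fix $\theta$ and write $\rho_\theta=\sum_i\lambda_ie_ie_i^*$. Let $\mathcal E$ be the space of square-summable arrays indexed by the pairs $(i,j)$ with $\lambda_i+\lambda_j>0$. Define $A:\mathcal E\to\mathcal E$ and $S:\mathbb C^d\to\mathcal E$ by
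$$(Az)_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}z_{ij},\qquad (Su)_{ij}=\sqrt{\frac2{\lambda_i+\lambda_j}}\;\langle e_i,\partial_u\rho_\theta\,e_j\rangle.\tag{3}$$
Put $G=S^*S$, and let $P=SG^{-1}S^*$ be the projection on the range of $S$.

The matrix $G$ is the symmetric quantum Fisher matrix, and $A$ is the commutation operator up to a constant factor [16]. For real $u$, the Cauchy–Schwarz inequality in a singular value decomposition of $T_\theta$ gives the second of the bounds
$$\|\partial_u\rho_\theta\|_2\le\|Su\|\le2\|\partial_uT_\theta\|_2.\tag{4}$$
The first holds because $\lambda_i+\lambda_j\le2$. Hence $G$ and $G^{-1}$ are locally bounded.

For $0<p<1$, set
$$c_p(a)=\frac{(1+a)^p+(1-a)^p}2,\qquad s_p(a)=\frac{(1+a)^p-(1-a)^p}{2a}.$$
Their power series converge absolutely on the closed unit disc, so they can be applied to any contraction. If $0\le W\le1$ and $1-W$ has finite rank, define the Fredholm determinant
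$$\mathcal D_\beta(A,W)=\det\big[s_{1-\beta}(A)\,c_\beta(AW)+c_{1-\beta}(A)\,W\,s_\beta(AW)\big].\tag{5}$$
We also need the functions
$$h_x(a)=\frac{(1+a)^q+x(1-a)^q}{(1+a)^{q+1}+x(1-a)^{q+1}},\qquad w_\beta(x)=\frac{\beta\sin\pi\beta}{\pi}\,\frac{x^{\beta-1}}{1-2x^\beta\cos\pi\beta+x^{2\beta}},$$
for $x>0$, as well as $h_{-1}$, extended by continuity with $h_{-1}(0)=1-\beta$.

**Definition 3.** The densities $J_\beta$ and $\tilde J_\beta$ on $\Theta$ are
$$J_\beta=\sqrt{\det G}\,\left(\frac{\mathcal D_\beta(A,1-P)}{(1-\beta)^d}\right)^{1/(2\beta)},\tag{6}$$
$$\tilde J_\beta=\left(\frac{\det S^*h_{-1}(A)S}{(1-\beta)^d}\exp\Big[-\int_0^\infty\log\det\big(S^*h_x(A)S\big)\,w_\beta(x)dx\Big]\right)^{1/(2\beta)}.\tag{7}$$

Lemma 1 below shows that the determinant (5) exists and that the quantities in parentheses are finite and positive.

### 4.2. Results

**Proposition 1.** *Assumption 1 implies Assumption 2.*

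The central statement is a pointwise limit.

**Proposition 2.** *Suppose Assumption 2. Let $\pi$ be a bounded probability density that vanishes outside a compact set $\tilde\Theta\subset\Theta$. At every Lebesgue point $\theta\in\tilde\Theta$ of $\pi$,*
$$k^{d\beta/2}Q_\beta(M_k\|\rho_\theta^{\otimes k})\to C_\beta\big(\pi(\theta)/J_\beta(\theta)\big)^\beta\qquad(0<\beta<1),$$
$$k^{d\beta/2}\tilde Q_\beta(M_k\|\rho_\theta^{\otimes k})\to C_\beta\big(\pi(\theta)/\tilde J_\beta(\theta)\big)^\beta\qquad(1/2\le\beta<1).$$
*The left-hand sides are bounded uniformly in $k$ and in $\theta\in\tilde\Theta$.*

It yields the counterpart of (2).

**Theorem 1.** *Suppose Assumptions 2 and 3, and let $\pi$ be as in Proposition 2. Then*
$$\lim_{k\to\infty}k^{d\beta/2}\big(I_f(\pi|k)-f(0)\big)=\alpha C_\beta\int\pi^{1+\beta}J_\beta^{-\beta}\,d\theta.$$
*For $1/2\le\beta<1$,*
$$\lim_{k\to\infty}k^{d\beta/2}\big(\tilde I_\beta(\pi|k)-1\big)=-C_\beta\int\pi^{1+\beta}\tilde J_\beta^{-\beta}\,d\theta.$$

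**Theorem 2.** *Suppose Assumptions 2 and 3, with $\alpha<0$. Then $J_\beta$ is the unique reference prior for $I_f$ over $\mathcal P$ with rate $k^{d\beta/2}$. For $1/2\le\beta<1$, the same holds for $\tilde J_\beta$ and $\tilde I_\beta$.*

The next result compares these priors with that of Jeffreys.

**Proposition 3.** *Under Assumption 2, there is a constant $K_\beta$, depending only on $\beta$, such that*
$$\sqrt{\det G}\le J_\beta\le K_\beta^d\sqrt{\det G}.$$
*For $\beta\ge1/2$ we also have $\sqrt{\det G}\le\tilde J_\beta\le J_\beta$.*

*Under Assumption 1, $J_\beta\le\sqrt{\det\mathcal I}$. If moreover $\mathcal Y=\mathbb R^n$ and $\kappa(y,y')=e^{-|y-y'|^2/(2b^2)}$, then $J_\beta$ and $\tilde J_\beta$ converge to $\sqrt{\det\mathcal I}$ as $b\to0$, pointwise and in $L^1_{\rm loc}$.*

### 4.3. Discussions

#### 4.3.1. Discussion of the assumptions

Assumption 1 requires neither concavity of the log-likelihood nor a tail condition on the score. Assumption 2 allows infinite rank, zero eigenvalues and repeated eigenvalues. Its first part holds for continuously differentiable families of pure states and, in finite dimension, of faithful states.

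Assumption 3 covers the $\alpha$-divergences in the form $f(x)=(x^\beta-1)/(\beta(\beta-1))$, in particular the Hellinger distance. The linear term that is often added to this function must be left out.

#### 4.3.2. Discussion of the result

A change of parameter multiplies $S$ on the right by a Jacobian matrix and leaves $A$ and $P$ unchanged. Since $\int w_\beta=1-\beta$, both (6) and (7) are invariant under reparametrization.

If $\rho_\theta$ commutes with its derivatives, then $AS=0$ and $J_\beta=\tilde J_\beta=\sqrt{\det G}$. For countable $\mathcal Y$ and $\kappa(y,y')=\mathbf 1_{y=y'}$, Theorem 1 therefore gives (2).

For the family of all faithful states on $\mathbb C^n$, we have $A(1-P)=0$, and (6) becomes
$$J_\beta=\sqrt{\det G}\;\prod_{i<j}\left[\frac1{1-\beta}\,s_{1-\beta}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)\right]^{1/\beta}.$$
Here $\sqrt{\det G}$ is the Bures density. As $\beta\to0$, the induced density of the eigenvalues tends to a multiple of
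$$\prod_i\lambda_i^{-1/2}\prod_{i<j}(\lambda_i-\lambda_j)^2\exp\Big(-\frac{\lambda_i\log\lambda_i-\lambda_j\log\lambda_j}{\lambda_i-\lambda_j}\Big).$$
This is the prior that Hayashi [15] obtained by representation theory.

#### 4.3.3. Discussion of the normal model

Consider $\mathcal N(m,\sigma^2)$ with the Gaussian kernel of bandwidth $b$. The Jeffreys prior is $\sigma^{-2}dm\,d\sigma$. Appendix B shows that
$$J_\beta(m,\sigma)=\frac{\sqrt2\;R_\beta(\sigma/b)}{\sqrt{(\sigma^2+b^2/4)(\sigma^2+b^2/2)}},\tag{8}$$
where $R_\beta$ is an elementary function with
$$1\le R_\beta\le K_\beta^2,\qquad R_\beta(0+)=\frac12\Big(\frac{1+\beta}{1-\beta}\Big)^{1/(2\beta)},\qquad R_\beta(\infty)=1.$$

The value $R_\beta(0+)$ is strictly increasing in $\beta$. Different orders thus give different reference priors, even in this basic model.

The density (8) is also within constant factors of $1/(b^2+\sigma^2)$. It has the shape of the half-Cauchy prior that Gelman [10] recommends for scale parameters on other grounds. Since it is integrable in $\sigma$, the posterior is proper after one observation.

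### 4.4. Proofs

In the proofs, $(Q,J)$ stands for either $(Q_\beta,J_\beta)$ with $0<\beta<1$, or $(\tilde Q_\beta,\tilde J_\beta)$ with $1/2\le\beta<1$. We use three known properties of $Q$ on positive trace-class operators.

**(Q1)** $Q(M\|\rho)$ is homogeneous of degree $\beta$ in $M$ and $1-\beta$ in $\rho$. It is nondecreasing in $M$, additive over direct sums, and at most $(\operatorname{Tr}M)^\beta(\operatorname{Tr}\rho)^{1-\beta}$.

**(Q2)** Applying a channel to both arguments does not decrease $Q$ [6, 9, 23]. In particular, $Q$ is unchanged by a unitary conjugation, and by tensoring both arguments with one state.

**(Q3)** $Q$ is uniformly continuous in trace norm on bounded sets. This follows from Hölder's inequality, the identity $\tilde Q_\beta(M\|\rho)=\|\rho^{q/2}M^{1/2}\|_{2\beta}^{2\beta}$, and the Schatten-norm bound $\|X^p-Y^p\|_{1/p}\le\|X-Y\|_1^p$ for $X,Y\ge0$ and $0<p\le1$ [1].

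**Proof of Proposition 1.** For $g\in L^2(\mu)$, define $T[g]:L^2(\mu)\to\mathcal H$ by $T[g]v=\int\varphi gv\,d\mu$. Then $\|T[g]\|_2=\|g\|_{L^2}$. Hence $T_\theta=T[\sqrt{\ell(\cdot|\theta)}]$ is continuously differentiable, and $T_\theta T_\theta^*=\rho_\theta$.

Since $\sqrt\ell\ge0$ and $\Theta$ is open, $\partial_u\sqrt\ell$ vanishes almost everywhere on $\{\ell=0\}$. A vector $e$ orthogonal to the range of $T_\theta$ satisfies $\langle e,\varphi\rangle\sqrt\ell=0$ almost everywhere, so it is also orthogonal to the range of $\partial_uT_\theta$. This proves (i).

For $\theta\ne\theta'$ and $u\neq0$, both $\rho_\theta-\rho_{\theta'}$ and $\partial_u\rho_\theta$ are images of nonzero signed measures. This proves (ii). ∎

**Proof of Proposition 2.** We state three lemmas, whose proofs close this section.

Let $\nu_\tau=\mathcal N(0,\tau I_d)$. For a self-adjoint contraction $A$ and a linear map $S$ from $\mathbb C^d$ into its domain, put
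$$\Psi(A,S)=\det(1+S^*S)^\beta\,\mathcal D_\beta\big(A,(1+SS^*)^{-1}\big)$$
when $Q=Q_\beta$, and
$$\Psi(A,S)=\det\big(1+S^*h_{-1}(A)S\big)\exp\Big[-\int_0^\infty\log\det\big(1+S^*h_x(A)S\big)\,w_\beta(x)dx\Big]$$
when $Q=\tilde Q_\beta$.

A *Gaussian model with data $(A,S)$* is defined as follows. The matrix $A$ is invertible, purely imaginary and antisymmetric, of size $2n$, with $\|A\|\le1$. The matrix $S$ is real. The quadratures $R_1,\dots,R_{2n}$ of $n$ oscillators are normalized so that $[R_x,R_y]=-2A_{xy}$. The state $\gamma_u$ is the Gaussian state in which $R$ has mean $Su$ and identity covariance.

**Lemma 1.**

*(a) The determinant (5) exists, and $|\mathcal D_\beta|\le C^d$ when $1-W$ has rank at most $d$, where $C$ depends only on $\beta$. For injective $S$,*
$$\lim_{\tau\to\infty}\tau^{-d\beta}\Psi(A,\sqrt\tau S)=(1-\beta)^dJ^{2\beta}.\tag{9}$$
*Both $\Psi$ and this limit are continuous in $(A,S)$ for the operator norm. They are unchanged by restriction to a closed $A$-invariant subspace containing the range of $S$.*

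*(b) In a Gaussian model, $Q(\int\gamma_u\,d\nu_\tau\|\gamma_0)=\Psi(A,\sqrt\tau S)^{-1/2}$.*

*(c) For the data (3), the limit (9) is at least $(1-\beta)^d(\det G)^\beta$.*

Write $\omega_{k,u}=\rho_{\theta+u/\sqrt k}^{\otimes k}$. Whenever a local state of this kind is undefined, we replace it by $\rho_\theta^{\otimes k}$.

**Lemma 2.** *Under Assumption 2(i), for every $\theta\in\Theta$ and $\tau>0$,*
$$Q\Big(\int\omega_{k,u}\,d\nu_\tau(u)\,\Big\|\,\omega_{k,0}\Big)\to\Psi(A,\sqrt\tau S)^{-1/2}.$$

By (Q3), the limit is the same if $\tau$ on the left is replaced by a sequence tending to $\tau$.

**Lemma 3.** *Under Assumption 2, there are a constant $C$ and, for each $n$, a measurement of $n$ copies with outcome $\hat\theta\in\tilde\Theta$ such that $\Pr_\theta(|\hat\theta-\theta|\ge x)\le Ce^{-nx^2/C}$ for all $\theta\in\tilde\Theta$ and $x\ge0$.*

Put $\Lambda(\tau)=(2\pi\tau)^{d\beta/2}\Psi(A,\sqrt\tau S)^{-1/2}$. By (9), $\Lambda(\tau)\to C_\beta J^{-\beta}$ as $\tau\to\infty$. With $\pi_k(u)=\pi(\theta+u/\sqrt k)$,
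$$k^{d\beta/2}Q(M_k\|\rho_\theta^{\otimes k})=Q\Big(\int\omega_{k,u}\pi_k(u)\,du\,\Big\|\,\omega_{k,0}\Big).\tag{10}$$
Since $\pi$ is bounded and $\theta$ is a Lebesgue point,
$$\int|\pi_k(u)-\pi(\theta)|\,e^{-|u|^2/(2\tau)}du\to0.\tag{11}$$

*Lower bound.* Inserting the factor $e^{-|u|^2/(2\tau)}$ in the integral does not increase (10). By (11), (Q3) and Lemma 2, the lower limit of (10) is at least $\pi(\theta)^\beta\Lambda(\tau)$. Let $\tau\to\infty$.

*Upper bound.* Fix $\delta\in(0,1)$ and $r\ge1$. Keep $n=\lfloor(1-\delta)k\rfloor$ copies, apply Lemma 3 to the others, and record only $j=\lfloor\sqrt k|\hat\theta-\theta|/r\rfloor$. Let $p_u(j)$ be the distribution of $j$ when the parameter is $\theta+u/\sqrt k\in\tilde\Theta$. By (Q1) and (Q2), the quantity (10) is at most
$$\sum_{j\ge0}p_0(j)^{1-\beta}\,Q\Big(\int p_u(j)\pi_k(u)\,\rho_{\theta+u/\sqrt k}^{\otimes n}\,du\,\Big\|\,\rho_\theta^{\otimes n}\Big).\tag{12}$$
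Lemma 3 gives
$$p_0(j)\le Ce^{-\delta r^2j^2/C},\qquad\int p_u(j)\pi_k(u)\,du\le C'\big(r(j+1)\big)^d,$$
with $C'$ independent of $k,\theta,r,j$. With $r=1$ and $\delta=1/2$, these bounds and (Q1) prove the uniform boundedness. They also show that the terms $j\ge1$ have a sum at most $\epsilon(r)$, where $\epsilon(r)\to0$ as $r\to\infty$ for fixed $\delta$.

For all sufficiently large $\tau$, independently of $k$ and $u$,
$$p_u(0)\le\min\big(1,Ce^{-\delta(|u|-r)_+^2/C}\big)\le(1+\delta)e^{-|u|^2/(2\tau)}.$$
Apply (11), and Lemma 2 with $n$ copies, to the term $j=0$. The upper limit of (10) is then at most
$$(1+\delta)^\beta(1-\delta)^{-d\beta/2}\pi(\theta)^\beta\Lambda\big((1-\delta)\tau\big)+\epsilon(r).$$
Let $\tau\to\infty$, then $r\to\infty$, then $\delta\to0$. ∎

**Proof of Theorem 1.** Almost every point is a Lebesgue point. Proposition 2 and dominated convergence therefore prove the second limit, and the first one when $f(x)=x^\beta$.

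In general, for each $\varepsilon>0$ there is a constant $C$ such that
$$|f(x)-f(0)-\alpha x^\beta|\le\varepsilon x^\beta+Cx^{\beta'}\qquad(x\ge0).$$
Hence $|D_f-f(0)-\alpha Q_\beta|\le\varepsilon Q_\beta+CQ_{\beta'}$. By Proposition 2, $Q_{\beta'}(M_k\|\rho_\theta^{\otimes k})=O(k^{-d\beta'/2})$ uniformly on $\tilde\Theta$. Multiply by $k^{d\beta/2}$, integrate, and let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 2.** The function $J$ is measurable, by Proposition 2 applied to uniform priors on balls. By Lemma 1 and (4), both $J$ and $1/J$ are locally bounded.

For a probability density $\pi$ on a compact set $\tilde\Theta$, Hölder's inequality gives
$$\int_{\tilde\Theta}\pi^{1+\beta}J^{-\beta}\ge\Big(\int_{\tilde\Theta}J\Big)^{-\beta},$$
with equality exactly when $\pi\propto J$ almost everywhere on $\tilde\Theta$. By Theorem 1, $J$ is a reference prior. Any other reference prior must achieve equality on each of its sets $\Theta_i$. As these increase to $\Theta$, that prior is proportional to $J$. ∎

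**Proof of Proposition 3.** The comparisons with $\sqrt{\det G}$ are Lemma 1(a) and (c). The Araki–Lieb–Thirring inequality [2] states that $Q_\beta\le\tilde Q_\beta$, so Proposition 2 gives $\tilde J_\beta\le J_\beta$.

Suppose Assumption 1 and fix $\theta$. Let $z$ be the conditional expectation of the score given a finite partition of $\mathcal Y$. For $v$ near $0$, consider the densities $(1+v\cdot z)\ell(\cdot|\theta)$. Their covariance operators have data $(A,S')$ at $v=0$. The upper bound in (4), applied to the difference of the two derivatives, shows that $S'\to S$ when $z$ tends to the score in mean square. In particular, this linear family satisfies Assumption 2 for fine enough partitions.

These covariance operators are the image, under a fixed channel, of the diagonal states formed by the cell probabilities. For the diagonal model, $J_\beta$ is the Jeffreys density, which at $v=0$ is at most $\sqrt{\det\mathcal I(\theta)}$. By (Q2) and Proposition 2, the value of (6) at $(A,S')$ obeys the same bound. Letting $S'\to S$ gives $J_\beta\le\sqrt{\det\mathcal I}$.

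It remains to show that $G\to\mathcal I$ as $b\to0$. We have $G\le\mathcal I$ by (4). Completing the square in (3) gives, for bounded self-adjoint $B$,
$$u^\top Gu\ge2\operatorname{Tr}(B\,\partial_u\rho_\theta)-\operatorname{Tr}(B^2\rho_\theta).$$
Take for $\varphi(y)\in L^2(\mathbb R^n)$ the square root of the density of $\mathcal N(y,b^2I/4)$. Take for $B$ the multiplication by a bounded continuous function $g$. As $b\to0$, the right-hand side tends to $2\int g\,\partial_u\ell\,d\mu-\int g^2\ell\,d\mu$, whose supremum over $g$ is $u^\top\mathcal Iu$. This proves pointwise convergence, and the continuous function $\sqrt{\det\mathcal I}$ dominates. ∎

**Proof of Lemma 1.**

*(a)* For a contraction $X$ and $t>0$, put $r_\pm=(1+t\pm X)^{-1}$, so that $\|r_\pm\|\le1/t$. The integral formula for fractional powers gives
$$c_p(X)=\frac{\sin\pi p}\pi\int_0^\infty t^p\Big(\frac1t-\frac{r_++r_-}2\Big)dt,\qquad s_p(X)=\frac{\sin\pi p}\pi\int_0^\infty t^p\,\frac{r_++r_-}{2(1+t)}\,dt.$$
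The resolvents of $AW$ and of $A$ differ by an operator of rank at most $d$ and norm at most $2\min(t^{-1},t^{-2})$. Thus $c_\beta(AW)-c_\beta(A)$ and $s_\beta(AW)-s_\beta(A)$ have trace norm at most $d$ times a constant depending on $\beta$. By dominated convergence, they depend continuously on $(A,W)$ in trace norm.

Now $s_{1-\beta}c_\beta+c_{1-\beta}s_\beta=1$. Hence the operator in (5) is $1+Z$, where $Z$ has the same two properties. The Fredholm determinant is continuous in trace norm and satisfies $|\det(1+Z)|\le e^{\|Z\|_1}$. The same identity shows that an invariant block on which $W=1$ contributes the factor one. Finally, $(1+\tau SS^*)^{-1}\to1-P$ in norm, which gives (9).

In the sandwiched case, we need the identities
$$\int_0^\infty w_\beta=1-\beta,\qquad\log\frac{y-1}{y^\beta-1}=\int_0^\infty\log(y+x)\,w_\beta(x)dx\quad(y>0).\tag{13}$$
The derivative of the left-hand side of the second identity is $1/(y-1)-\beta y^{\beta-1}/(y^\beta-1)$. It is analytic off $(-\infty,0]$, and its imaginary part at $-x+i0$ is $-\pi w_\beta(x)$. It is $O(|y|^{\beta-1})$ at zero and equivalent to $(1-\beta)/y$ at infinity. By Cauchy's formula it equals $\int w_\beta(x)(y+x)^{-1}dx$, and the first identity follows. The second follows by integration from $y=0$, where both sides vanish because $w_\beta(x)dx$ is invariant under $x\mapsto1/x$.

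On $[-1,1]$, the function $h_{-1}$ is continuous and positive. For $x>0$, $h_x$ is continuous and $1/2\le h_x\le2+x+1/x$. All claims now follow by dominated convergence.

*(b)* Absorb $\sqrt\tau$ into $S$. By (a) and (Q3), we may assume $\|A\|<1$, since thermal states tend to the vacuum in trace norm as their temperature vanishes. The mixture is the centred Gaussian state with covariance $V=1+SS^*$.

We use the following facts [4, 24]. A centred Gaussian state whose covariance satisfies $V+A>0$ is proportional to $e^{-H}$, where $H$ is a positive, symmetrically ordered quadratic form in $R$. Associate with $e^{-H}$ the matrix $\Delta_V=(V+A)(V-A)^{-1}$, whose eigenvalues are positive and different from one. Then:

- $\operatorname{Tr}e^{-H}=|\det(\Delta_V-1)|^{-1/2}$;
- $e^{-pH}$ has matrix $\Delta_V^p$;
- if $e^{-H'}$ and $e^{-H''}$ have matrices $\Delta'$ and $\Delta''$, then $e^{-H'}e^{-H''}e^{-H'}$ is an operator of the same form, with matrix $\Delta'\Delta''\Delta'$.

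Write $\Delta=(1+A)(1-A)^{-1}$ and $N=|\det(\Delta-1)|^{1-\beta}|\det(\Delta_V-1)|^\beta$. These facts give
$$Q_\beta^{-2}=\frac{|\det(\Delta^{1-\beta}\Delta_V^\beta-1)|}N,\qquad\tilde Q_\beta^{-2}=\frac{|\det((\Delta^q\Delta_V)^\beta-1)|}N.$$

For the first formula, put $X=AV^{-1}$, so that $\Delta_V=(1+X)(1-X)^{-1}$. Clearing denominators gives
$$Q_\beta^{-2}=\frac{(\det V)^\beta}{|\det2A|}\Big|\det\big[(1+A)^{1-\beta}(1+X)^\beta-(1-A)^{1-\beta}(1-X)^\beta\big]\Big|.$$
Since $(1\pm a)^p=c_p(a)\pm as_p(a)$, the bracket equals
$$2A\big[s_{1-\beta}(A)c_\beta(X)+c_{1-\beta}(A)V^{-1}s_\beta(X)\big].$$
Thus $Q_\beta^{-2}=|\Psi(A,S)|$. As a function of the real matrix $S$, $\Psi$ is real, continuous and never zero, and it equals one at $S=0$. It is therefore positive.

For the second formula, put $\eta=\det(1-A)/\det(V-A)$, so that $N=\eta^\beta|\det(\Delta-1)|$. We have
$$(\Delta^q\Delta_V+x)(V-A)=(\Delta^{q+1}+x)(1-A)+(\Delta^q+x)SS^*.$$
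Consequently, for $x>0$ and for $x=-1$,
$$\frac{\det(\Delta^q\Delta_V+x)}{\det(\Delta^{q+1}+x)}=\eta\,\det\big(1+S^*h_x(A)S\big).$$
Apply (13) to the eigenvalues of $\Delta^q\Delta_V$ and of $\Delta^{q+1}$, and use $(q+1)\beta=1$. This gives
$$\frac{|\det((\Delta^q\Delta_V)^\beta-1)|}{|\det(\Delta-1)|}=\eta^\beta\,\Psi(A,S),$$
so $\tilde Q_\beta^{-2}=\Psi(A,S)$.

*(c)* By (a), we may truncate $S$ to a finite symmetric set of indices. In an orthonormal basis of Hermitian arrays, $S$ is then real, and $A$ is purely imaginary and antisymmetric. The limit (9) is nonnegative for such data, by (a) and (b), after adding a zero row if the dimension is odd.

Passing to $(A\oplus A,S\oplus S)$ squares both sides of the inequality and makes all dimensions even. After a small perturbation of $A$, we may also assume that $\|A\|<1$, and that $A$ and $A_0=G^{-1/2}S^*ASG^{-1/2}$ are invertible.

In the corresponding Gaussian model, the quadratures $G^{-1/2}S^*R$ form a subsystem. Tracing out the rest leaves the Gaussian model with data $(A_0,G^{1/2})$. By (Q2) and (b),
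$$\Psi(A,\sqrt\tau S)\ge\Psi(A_0,\sqrt\tau G^{1/2}).$$
For the reduced data $P=1$, and the limit (9) equals $(\det G)^\beta\det s_{1-\beta}(A_0)$. This is immediate from (5) in the first case. In the sandwiched case it follows from
$$\log h_{-1}(a)-\int_0^\infty\log h_x(a)\,w_\beta(x)dx=\log s_{1-\beta}(a),$$
which is a consequence of (13). Finally, $s_p(a)\ge p$ on $[-1,1]$, because the series of $s_p$ is even and has nonnegative coefficients. ∎

**Proof of Lemma 2.** Write $\rho=\rho_\theta$ and $T=T_\theta$. Until Step 4, we assume that the positive eigenvalues of $\rho$ are simple.

*Step 1: finitely many directions.* For real $u$, the array $Su$ is Hermitian and satisfies $\sum_i\sqrt{\lambda_i}(Su)_{ii}=0$. Approximate $S$ by a map $S'$ with the same properties, supported on finitely many indices. Let $X'_u$ be the finite-rank operator that corresponds to $S'u$ through (3), and let $X^c_u$ be its diagonal part.

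Call *modes* the pairs $m=(i,j)$ in the support with $\lambda_i>\lambda_j$. Set
$$E_m=\frac{e_ie_j^*}{\sqrt{\lambda_i-\lambda_j}},\qquad\zeta_m=\frac{(X'_u)_{ji}}{\sqrt{\lambda_i-\lambda_j}},\qquad D_u=\sum_m(\zeta_mE_m^*-\bar\zeta_mE_m).$$
For small $u$, the states $\rho'_u=e^{D_u}(\rho+X^c_u)e^{-D_u}$ have derivative $X'$ at $0$. They can be written as $N_u\rho N_u^*$, with $N_u=1+Y_u+O(|u|^2)$ and $Y_u$ bounded and linear in $u$. Put $\omega'_{k,u}=(\rho'_{u/\sqrt k})^{\otimes k}$. We claim that
$$\limsup_k\|\omega_{k,u}-\omega'_{k,u}\|_1\le\|(S-S')u\|.\tag{14}$$

Let $Z=\partial_uT-Y_uT$, so that $ZT^*+TZ^*=\partial_u\rho-X'_u$. Write $Z$ in singular bases of $T$, and minimize $\|Z-iT\Xi\|_2$ over self-adjoint $\Xi$ of finite rank, one entry at a time.

- If $\lambda_i,\lambda_j>0$, what remains of $(Z_{ij},\bar Z_{ji})$ is its component along $(\sqrt{\lambda_j},\sqrt{\lambda_i})$.
- The rows with $\lambda_i=0$ are not affected.
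- The columns in $\ker T$ can be cancelled to any accuracy, since they vanish on those rows by Assumption 2(i).

Summing the squares gives
$$\inf_\Xi\|Z-iT\Xi\|_2=\tfrac12\|(S-S')u\|.$$

The Hilbert–Schmidt unit vectors $T_{\theta+u/\sqrt k}$ and $N_{u/\sqrt k}Te^{i\Xi/\sqrt k}$ purify the two one-copy states. Their distance is $(\xi+o(1))/\sqrt k$, where $\xi=\|Z-iT\Xi\|_2$. The trace distance between the $k$-fold pure states thus has upper limit at most $2\sqrt{1-e^{-\xi^2}}\le2\xi$. Partial traces contract the trace norm, which proves (14).

By (14), Fatou's lemma, (Q3) and the continuity of $\Psi$, it is enough to prove the lemma for $\omega'_{k,u}$ and $S'$.

*Step 2: exchange with oscillators.* Attach to each mode an oscillator with annihilation operator $\mathsf b_m$. Let $\gamma_0$ be the product of the thermal states proportional to $(\lambda_j/\lambda_i)^{\mathsf b_m^*\mathsf b_m}$, with the vacuum when $\lambda_j=0$. Writing $E_m^{(l)}$ for $E_m$ acting on copy $l$, define
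$$\mathsf a_m=k^{-1/2}\sum_{l=1}^kE_m^{(l)},\qquad L=\sum_m(\mathsf a_m\mathsf b_m^*-\mathsf a_m^*\mathsf b_m),$$
$$D^{\mathsf a}=\sum_m(\zeta_m\mathsf a_m^*-\bar\zeta_m\mathsf a_m),\qquad D^{\mathsf b}=\sum_m(\zeta_m\mathsf b_m^*-\bar\zeta_m\mathsf b_m).$$
Put $\gamma_u=e^{D^{\mathsf b}}\gamma_0e^{-D^{\mathsf b}}$ and $\omega^c_{k,u}=(\rho+X^c_u/\sqrt k)^{\otimes k}$.

The $\mathsf a_m$ are bounded, so vectors with finitely many excitations are analytic for $L$. Hence $L$ is essentially skew-adjoint. The unitary $U=e^{\pi L/2}$ does not depend on $u$. We claim that, for each fixed $u$,
$$\big\|U(\omega'_{k,u}\otimes\gamma_0)U^*-\omega^c_{k,u}\otimes\gamma_u\big\|_1\to0.\tag{15}$$

Let $r_m$ be the ratio of the $j$th to the $i$th eigenvalue of $\rho+X^c_u/\sqrt k$. Let $\gamma^{(k)}$ be the thermal state with these ratios, so that $\|\gamma^{(k)}-\gamma_0\|_1\to0$. The relations
$$\mathsf a_m\sqrt{\omega^c_{k,u}}=\sqrt{r_m}\,\sqrt{\omega^c_{k,u}}\;\mathsf a_m,\qquad\sqrt{\gamma^{(k)}}\,\mathsf b_m^*=\sqrt{r_m}\;\mathsf b_m^*\sqrt{\gamma^{(k)}}$$
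show that $B=(\omega^c_{k,u}\otimes\gamma^{(k)})^{1/2}$ commutes with $L$.

Set $W_t=\exp(\cos t\,D^{\mathsf a}+\sin t\,D^{\mathsf b})$. Then
$$W_t^*\mathsf b_mW_t=\mathsf b_m+\zeta_m\sin t,\qquad W_t^*\mathsf a_mW_t=\mathsf a_m+\zeta_m\cos t+\varepsilon_m.$$
A Taylor expansion on each copy gives
$$\varepsilon_m=\frac{\cos t}k\sum_l\big([E_m,D_u]-\zeta_m\big)^{(l)}+O(k^{-1/2})$$
in operator norm. We have $\operatorname{Tr}\rho[E_m,E_{m'}^*]=\delta_{mm'}$ and $\operatorname{Tr}\rho[E_m,E_{m'}]=0$, so $\operatorname{Tr}\rho[E_m,D_u]=\zeta_m$. Under the product state $\omega^c_{k,u}$, the average above therefore has mean $O(k^{-1/2})$ and variance $O(1/k)$. It follows that
$$\big\|\varepsilon_m\sqrt{\omega^c_{k,u}}\big\|_2+\big\|\varepsilon_m^*\sqrt{\omega^c_{k,u}}\big\|_2=O(k^{-1/2}),$$
uniformly in $t$. Substitution in $L$ gives
$$W_t^*LW_t=L+W_t^*\dot W_t+F_t,\qquad F_t=\sum_m\big[\varepsilon_m(\mathsf b_m^*+\bar\zeta_m\sin t)-\varepsilon_m^*(\mathsf b_m+\zeta_m\sin t)\big].$$

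Thermal states have moments of all orders, so $\Gamma_t=e^{-tL}W_tBe^{tL}$ is differentiable in Hilbert–Schmidt norm. Using $BL=LB$, we obtain
$$\|\dot\Gamma_t\|_2=\|F_tB\|_2=O(k^{-1/2}).$$
Moreover,
$$\Gamma_0\Gamma_0^*=\omega'_{k,u}\otimes\gamma^{(k)},\qquad U\Gamma_{\pi/2}\Gamma_{\pi/2}^*U^*=\omega^c_{k,u}\otimes e^{D^{\mathsf b}}\gamma^{(k)}e^{-D^{\mathsf b}}.$$
This proves (15). By dominated convergence, (Q2) and (Q3), we may replace $\omega'_{k,u}$ by $\omega^c_{k,u}\otimes\gamma_u$.

*Step 3: identification of the limit.* In the mode $(i,j)$, put $a=(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. Under $\gamma_u$, position and momentum have variance $1/(2a)$ and mean $\sqrt2(\operatorname{Re}\zeta_m,\operatorname{Im}\zeta_m)$. After normalizing the covariance, the commutator data have eigenvalues $-a$ and $a$. The components of the mean along the two eigenvectors are $\sqrt{2a}\,\zeta_m=(S'u)_{ji}$ and its conjugate. So $(\gamma_u)$ is the Gaussian model whose data are the off-diagonal part of $(A,S')$.

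The states $\omega^c_{k,u}$ are diagonal and describe a smooth classical i.i.d. experiment. By local asymptotic normality, this experiment converges in Le Cam's distance, on bounded sets of $u$, to the observation of independent variables $\mathcal N((S'u)_{ii},1)$ [20]. Hence there are Markov kernels in both directions whose total variation errors tend to zero for each $u$.

For $0<\epsilon<1$, we compare an observation $z\sim\mathcal N(x,1)$ with two oscillators of mean $(x,0)$.

- It is obtained by measuring the position of the oscillator with covariance $\operatorname{diag}(1,1/\epsilon)$.
- It yields the oscillator with covariance $\operatorname{diag}(1+\epsilon,1/\epsilon)$, by preparing the Gaussian state with mean $(z,0)$ and covariance $\operatorname{diag}(\epsilon,1/\epsilon)$.

By (Q2) and (Q3), the lower and upper limits of our sequence lie between the values of $Q$ in two Gaussian models. As $\epsilon\to0$, the data of both converge to $(A,S')$ on its finite support, completed by a block of zeros for the added momenta. Lemma 1(a) and (b) show that both values tend to $\Psi(A,\sqrt\tau S')^{-1/2}$. In particular $\Psi\ge1$ for all the data considered here.

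*Step 4: repeated eigenvalues.* Fix $0<\epsilon<1/3$. Choose $K=\sum_iK_ie_ie_i^*$ with $K_i\in[1-\epsilon,1]$, such that the positive numbers among the $K_i^2\lambda_i$ are distinct. The family
$$\rho^K_{\theta'}=K\rho_{\theta'}K/\operatorname{Tr}(K^2\rho_{\theta'})$$
satisfies Assumption 2(i), and Steps 1–3 apply to it at $\theta$. By (3), its data $(A^K,S^K)$ converge in norm to $(A,S)$ as $\epsilon\to0$.

Apply to each copy the two-outcome measurement with operators $K$ and $\sqrt{1-K^2}$. The first outcome has probability at least $1-2\epsilon$ and leaves the state $\rho^K_{\theta'}$. We thus convert $k$ copies of $\rho_{\theta'}$ into $\lfloor(1-3\epsilon)k\rfloor$ copies of $\rho^K_{\theta'}$, with an error that tends to zero uniformly in $\theta'$. The operator $(1-\epsilon)K^{-1}$ performs the reverse conversion at the same rate.

By (Q2) and (Q3), the lower and upper limits for the original family lie between
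$$\Psi\big(A^K,\sqrt{\tau/(1-3\epsilon)}\,S^K\big)^{-1/2}\quad\text{and}\quad\Psi\big(A^K,\sqrt{\tau(1-3\epsilon)}\,S^K\big)^{-1/2}.$$
Let $\epsilon\to0$. ∎

**Proof of Lemma 3.** Consider the quotients $(\rho_\theta-\rho_{\theta'})/|\theta-\theta'|$ for distinct $\theta,\theta'\in\tilde\Theta$. Every sequence of them has a subsequence that converges in trace norm, either to another such quotient or to some $\partial_u\rho_\theta$ with $|u|=1$. Their closure is thus compact, and it does not contain $0$ by Assumption 2(ii).

Hence there are self-adjoint operators $B_1,\dots,B_N$ of finite rank such that
$$|\theta-\theta'|\le\max_i|\operatorname{Tr}B_i(\rho_\theta-\rho_{\theta'})|\qquad(\theta,\theta'\in\tilde\Theta).$$
Measure each $B_i$ on $\lfloor n/N\rfloor$ separate copies, and let $\bar B_i$ be the empirical mean. Choose $\hat\theta\in\tilde\Theta$ to minimize $\max_i|\bar B_i-\operatorname{Tr}B_i\rho_{\hat\theta}|$. Then $|\hat\theta-\theta|\le2\max_i|\bar B_i-\operatorname{Tr}B_i\rho_\theta|$, and Hoeffding's inequality applies. The cases $n<N$ are covered by enlarging $C$. ∎

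## 5. Conclusion and prospects

The sensitivity viewpoint of [25] allows the geometry of the sample space to enter the choice of a prior. For divergences of order $\beta\in(0,1)$ between covariance operators, we have shown that it produces unique and explicit reference priors. The fact that all orders lead to the Jeffreys prior in the classical theory does not survive the loss of commutativity. The same formulas give the reference priors of all regular quantum models.

As in [25], optimality here is relative to priors that do not depend on $k$. We make no claim about the exact maximizers at a finite sample size. Their behaviour, the choice of the kernel, and the treatment of nuisance parameters are left for future work.

## Appendix A. A heuristic for the main result

This paragraph is not used in the proofs. Near $\theta$, the operator $M_k$ resembles $k^{-d/2}\pi(\theta)\int\gamma_u\,du$, where $(\gamma_u)$ is a Gaussian shift family. Homogeneity then explains the factor $k^{-d\beta/2}\pi(\theta)^\beta$, and a linear change of variable in $u$ explains $(\det G)^{-\beta/2}$. In a classical model, the coordinates orthogonal to the scores are independent noise and can be discarded. Here they may fail to commute with the scores, and the scores may fail to commute with each other. The determinant $\mathcal D_\beta(A,1-P)$ accounts for both effects.

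## Appendix B. Computations for the normal model

Use the feature map from the proof of Proposition 3, and put
$$v=\sigma^2+\frac{b^2}4,\qquad a_1=\frac b{2\sqrt v},\qquad r=\frac{1-a_1}{1+a_1}.$$
By Mehler's formula, $\rho_{m,\sigma}$ has eigenvalues $\lambda_n=(1-r)r^n$, $n\ge0$. Its eigenvectors are the Hermite functions of $(x-m)/(b^2v)^{1/4}$. Up to symmetry, the only nonzero entries of the derivatives are $(\partial_\sigma\rho)_{nn}=\partial_\sigma\lambda_n$ and
$$|(\partial_m\rho)_{n+1,n}|^2=\frac{(n+1)(\lambda_n-\lambda_{n+1})^2}{2b\sqrt v},\qquad|(\partial_\sigma\rho)_{n+2,n}|^2=\frac{\sigma^2(n+1)(n+2)(\lambda_n-\lambda_{n+2})^2}{16v^2}.$$
Summing the series gives
$$G=\operatorname{diag}\Big(\frac1v,\ \frac2{v+b^2/4}\Big).$$
The diagonal entries of $\partial_\sigma\rho$ contribute $1/v$ to $G_{\sigma\sigma}$, which is the fraction $t=(1+a_1^2)/2$ of it.

Let $\psi_p=c_p/s_p$ and $W=1-P$, and let $\hat A$ be the compression of $A$ to the range of $W$. After $s_{1-\beta}(A)$ is factored out, the operator in (5) is the identity on the range of $P$. On a finite-dimensional invariant block, we therefore have
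$$\mathcal D_\beta=\det s_{1-\beta}(A)\;\det\nolimits_{\operatorname{ran}W}\big[\big(W\psi_{1-\beta}(A)W+\psi_\beta(\hat A)\big)s_\beta(\hat A)\big].$$

The two scores generate orthogonal $A$-invariant blocks. The block of $m$ has dimension two. On it, $A$ has eigenvalues $\pm a_1$ and $\hat A=0$, so it contributes
$$\mathcal D^m=s_{1-\beta}(a_1)\big[s_{1-\beta}(a_1)+\beta c_{1-\beta}(a_1)\big].$$
The block of $\sigma$ has dimension three. On it, $A$ has eigenvalues $0$ and $\pm a_2$, with $a_2=a_1/t$, and $\hat A$ has eigenvalues $\pm a_3$, with $a_3=a_1/\sqrt t$. It contributes
$$\mathcal D^\sigma=(1-\beta)\,s_{1-\beta}(a_2)^2s_\beta(a_3)^2\big[\psi_{1-\beta}(a_2)+\psi_\beta(a_3)\big]\Big[t\,\psi_{1-\beta}(a_2)+\frac{1-t}{1-\beta}+\psi_\beta(a_3)\Big].$$
This proves (8), with
$$R_\beta=\big(\mathcal D^m\mathcal D^\sigma/(1-\beta)^2\big)^{1/(2\beta)}.$$
The bounds on $R_\beta$ come from Proposition 3. As $\sigma\to\infty$, all the $a_i$ tend to $0$ and both determinants tend to $1-\beta$. As $\sigma\to0$, all the $a_i$ tend to $1$, so that $\mathcal D^m\to2^{-2\beta}(1+\beta)$ and $\mathcal D^\sigma\to1-\beta$. This gives the two limits stated in Section 4.3.3.
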